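# The Price of Locally Covert Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that divides its membership queries among $k$ servers is $t$-out-of-$k$ *covert* if the view of any $t$ servers can be simulated from random examples. Holmgren and Jawale gave a $(k-1)$-out-of-$k$ covert Goldreich-Levin algorithm whose cost is exponential in $k$. We show that this cost is inherent.

Our main theorem is unconditional and applies to every noise-tolerant learning task. If a statistically covert learner withstands large coalitions with $2^{o(k)}/n$ queries, then the task can be performed with a *single* server, using queries that are statistically close to independent and uniform. We deduce an unconditional $2^{\Omega(k)}$ lower bound for covertly detecting a heavy Fourier coefficient. For finding one, we obtain the same bound unless learning parity with noise (LPN) has small nondeterministic refutations. We also give an unconditional single-server Goldreich-Levin algorithm with cost $2^{O(\sqrt n)}$. If refuting LPN requires size $2^{\Omega(\sqrt n)}$, the optimal cost is therefore $2^{\Theta(\min\{k,\sqrt n\})}$, up to polynomial factors.

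The main tool is an entropy inequality: a random sample of the *queries* is no further from uniform than the queries of a random sample of the *servers*.

## 1 Introduction

A company outsources its experiments to $k$ laboratories and does not want them to benefit from its choice of experiments. It would like to trust each laboratory as little as possible, so it hires many and asks for security even if all but one collude. In secret sharing and secure computation, this level of security costs a factor polynomial in $k$. We ask whether the same holds for learning:

> *Can one learn with membership queries, covertly against all but one of $k$ servers, at a cost that is polynomial in $k$?*

The basic test case is *Goldreich-Levin learning* [GL89]. Given oracle access to $f:\mathbb F_2^n\to\{-1,1\}$ and a threshold $\tau$, the task is to list every parity whose correlation with $f$ is at least $\tau$ in absolute value. From random examples this is at least as hard as LPN.

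There is a tempting argument that the answer is no. If any $k-1$ queries are independent, then a linear dependency among the queries involves at least $k$ of them, and the product of the corresponding answers has bias only $\tau^k$. But this only rules out decoders that use such products. Some binary codes have no short dependencies and can still be decoded efficiently from many errors [KSS19, Kop26]. A learner may also be adaptive, and its queries need not have any linear structure. A lower bound has to cover all of these possibilities.

**Previous Work on Covert Learning.** Three earlier works are closest to ours.

1. Ishai, Kushilevitz, Ostrovsky, and Sahai [IKOS19] introduced the problem. They learn $O(\log n)$-juntas with two non-colluding servers.

2. Canetti and Karchmer [CK21] gave the simulation-based definition. They studied a single server and *computational* simulation, with algorithms for low-degree Fourier coefficients and decision trees based on sub-exponential LPN.

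3. Holmgren and Jawale [HJ23] defined $t$-out-of-$k$ covertness. They gave a perfectly $(k-1)$-out-of-$k$ covert Goldreich-Levin learner with running time $\mathsf{poly}(n,\tau^{-k})$. This is polynomial for $k=O(\log n)$ when $\tau$ is constant, and for $k=O(1)$ when $\tau$ is inverse polynomial.

We know of no earlier lower bound on the dependence on $k$.

### 1.1 Our Contributions

We show that both restrictions on $k$ in [HJ23] are necessary for statistical covertness, under an assumption on LPN described below. The underlying reason needs no assumption and is not specific to parities.

**A collapse theorem (Theorem 5.1).** Suppose that a learner makes $m$ queries, and still succeeds when each value of $f$ is kept with probability $\rho$ and randomized otherwise. Let $\lambda=2\rho/(1+\rho)$. If the learner is perfectly $t$-out-of-$k$ covert, then it can be converted, with polynomial overhead, into a single-server learner whose queries are within statistical distance about
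$$\sqrt{mn\cdot\Pr[\mathrm{Bin}(k,\lambda)>t]}$$
of uniform. The theorem allows adaptive learners, inefficient simulators, and simulation error. For $t=k-1$ the probability above is $\lambda^k$. In particular, polynomial-time Goldreich-Levin learning against all but one of $\omega(\log n)$ servers is *equivalent* to doing it with one server (Corollary 5.2).

**An unconditional lower bound (Theorem 6.1).** For constant $\tau$ and large $n$, testing whether $f$ has a $\tau$-heavy Fourier coefficient, $(k-1)$-out-of-$k$ covertly, has complexity $2^{\Theta(k)}$. Here complexity counts the tester's queries and the simulator's examples.

**Lower bounds for learning (Theorem 6.4 and Corollary 6.5).** A lower bound for learning must rest on an assumption, because polynomially many random examples suffice for an unbounded learner. We show that a learner to which the collapse applies yields a small nondeterministic circuit that tells random labels from real ones. If LPN has no such circuits of polynomial size, then polynomial-time statistically covert Goldreich-Levin learning has the following limits.

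- For constant $\tau$ and $t=k-1$, it requires $\Omega(\tau^{-k/2}/n)$ queries.
- For constant $\tau$, it requires $k=O(\log n)$ as soon as $t/k$ exceeds $2\tau/(1+\tau)$ by a constant.
- For $\tau=1/n$ and $t=k-1$, it requires $k=O(1)$.

The same argument applies to improper agnostic learning of parities, and hence of Fourier-sparse functions. For learners whose queries are linear in their coins and uniform on every coalition, as in [HJ23], ordinary LPN suffices (Proposition 6.6).

**A matching algorithm (Appendix A).** Every perfectly $(k-1)$-out-of-$k$ covert learner can be run on one server at an extra cost of $2^{n/k}$. This gives an unconditional, statistically covert, single-server Goldreich-Levin learner with cost $2^{O(\sqrt n)}$. Under the quantitative form of our assumption, it and [HJ23] are together optimal for all polynomially bounded $k$, up to the constant in the exponent.

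We do not determine that constant. Our lower bounds also say nothing about computational covertness, or about coalitions that hold less than a $\lambda$ fraction of the servers.

**Techniques.** A noise-tolerant learner does not need most of its queries answered: we can forward a random fraction and make up the other answers. The difficulty is that each server receives many queries, so the forwarded queries include some from *every* server, and covertness appears to say nothing about them. We show that their entropy deficiency is nevertheless at most that of a random *coalition*, which is too large only with exponentially small probability.

Several ingredients are borrowed. The entropy step is a block form of Shearer's inequality [CGFS86], or equivalently of the sampling lemma for submodular functions [FMV11]. Spread distributions come from [Tal10, ALWZ21], and the second-moment analysis of planting them is as in [MNSZ22]. Relating noise to random probing is familiar from leakage resilience [DDF14]. Certifying query probabilities with the protocol of [GS86] is in the spirit of [BT06]. Short dependencies in a large random matrix serve as a trapdoor or as advice in [YZ16, CG24, BCLV25], and Appendix A is a black-box form of that idea.

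**Nondeterministic Hardness of LPN.** Our assumption is that LPN is pseudorandom against nondeterministic circuits, in the one-sided sense introduced by Rudich [Rud97]. Related assumptions on LPN appear in [CL24, RWZ25]. We do not derive it from ordinary LPN. Corollary 5.2 shows what any assumption here must accomplish: it has to exclude efficient statistically covert learning with one server. The scale $2^{\sqrt n}$ is also what the preprocessing algorithm of [BCLV25] achieves for random codes at small constant noise.

## 2 Locally Covert Learning

We use the model of [HJ23]. A $k$-oracle algorithm $\mathcal L$ makes possibly adaptive queries to $k$ oracles, all of which implement the same $f:\mathbb F_2^n\to\{-1,1\}$. It has no other access to $f$, so any random examples it uses must also be requested from an oracle. Parameters such as $n$ and $\tau$ are public, and we suppress them. For $S\subseteq[k]$, the random variable $\mathsf{View}^f_S(\mathcal L)$ lists the query-answer pairs of each oracle in $S$.

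**Definition 2.1 (Local Covertness).** *$\mathcal L$ is $t$-out-of-$k$ covert with error $\eta$ and $M$ examples if there is a randomized procedure $\mathsf{Sim}$ with the following property. For every $f$ and every $S$ with $|S|\le t$, given $S$ and $M$ independent uniform examples $(x,f(x))$, its output is within statistical distance $\eta$ of $\mathsf{View}^f_S(\mathcal L)$.*

Covertness is *perfect* if $\eta=0$ and *statistical* if $\eta$ is negligible in $n$. We do not require $\mathsf{Sim}$ to be efficient, which only strengthens our lower bounds. The simulators for our single-server algorithms are efficient.

Throughout, $m\ge1$ bounds the total number of queries of $\mathcal L$, and $M\ge 1$. The *cost* of $\mathcal L$ is the maximum of its worst-case running time, $M$, $k$, and $n$.

**Definition 2.2.** *A one-oracle algorithm is $\epsilon$-uniform if it always makes the same number $N$ of queries and, for every $f$, its sequence of queries is within statistical distance $\epsilon$ of uniform on $(\mathbb F_2^n)^N$.*

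Such an algorithm is 1-out-of-1 covert with error $\epsilon$, since the simulator can output $N$ examples.

We write $\gamma(x)=(-1)^{\gamma\cdot x}$ for a character and $\hat f(\gamma)=\mathbb E_x[f(x)\gamma(x)]$.

**Definition 2.3.** *A Goldreich-Levin learner with threshold $\tau$ is an algorithm that, for every $f$, outputs with probability at least $0.99$ a list containing all $\gamma$ with $|\hat f(\gamma)|\ge\tau$.*

**Definition 2.4 (Noise).** *The $\rho$-noisy version $\tilde f$ of $f$ is sampled as follows. Each point is independently declared* clean *with probability $\rho$. On clean points $\tilde f$ equals $f$, and on the others it takes independent uniform values.*

When an algorithm has to sample this noise, we take $\rho$ to be a dyadic rational.

## 3 Information-Theoretic Preliminaries

Entropies are in nats. For a random variable $Z$ on a finite set $\Omega$, let
$$D(Z)=\ln|\Omega|-H(Z)$$
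be its divergence from uniform. We use three standard facts.

- $D$ is convex in the distribution of $Z$.
- $Z$ is within statistical distance $\sqrt{D(Z)/2}$ of uniform (Pinsker's inequality).
- If $\ell$ is the density of $Z$ relative to the uniform distribution, then $D(Z)\le\ln\mathbb E_{z\leftarrow\Omega}[\ell(z)^2]$ (Jensen's inequality).

The queries seen by a coalition need not be uniform, since the simulator may select and reorder its examples. The next notion captures the randomness that remains.

**Definition 3.1.** *A random set $Q\subseteq\mathbb F_2^n$ is $M$-spread if $\Pr[A\subseteq Q]\le (M/2^n)^{|A|}$ for every $A\subseteq\mathbb F_2^n$. It is $(M,\epsilon)$-spread if it can be coupled with an $M$-spread set $Q^*$ so that $\Pr[Q\ne Q^*]\le\epsilon$.*

By a union bound, a set of $M$ independent uniform points is $M$-spread. Every random set is $(M,1)$-spread. Any subset $Q'$ of an $(M,\epsilon)$-spread set, however it is chosen, is $(M,\epsilon)$-spread, as witnessed by $Q'\cap Q^*$. A mixture of $(M,\epsilon_i)$-spread sets is $(M,\mathbb E_i[\epsilon_i])$-spread.

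A spread set can be hidden among dummy points. Let $q=(q_1,\dots,q_s)$ have entries in $\mathbb F_2^n\cup\{\bot\}$. The array $\mathsf{Pad}_B(q)$ has $s$ rows, each initially filled with $B$ independent uniform points. For each $i$ with $q_i\neq\bot$, a uniformly random position of row $i$ is then overwritten with $q_i$.

**Lemma 3.2 (Padding).** *Let $q$ be a random sequence whose non-$\bot$ entries are distinct and form an $(M,\epsilon)$-spread set $Q$ with $|Q|\le m$. Then*

1. $D(\mathsf{Pad}_B(q))\le mM/B+2\epsilon mn$, *and*
2. $\mathsf{Pad}_B(q)$ *is within statistical distance $\epsilon+\sqrt{mM/(2B)}$ of uniform.*

*Proof.* For fixed $q$, the density of $\mathsf{Pad}_B(q)$ relative to uniform is
$$\ell_q(z)=\prod_{i:\,q_i\ne\bot}\frac{2^n}{B}\,\big|\{b: z_{i,b}=q_i\}\big|\ \le\ 2^{mn}.$$
For two sequences $q,q'$, the expectation $\mathbb E_z[\ell_q(z)\ell_{q'}(z)]$ factors over the rows. Row $i$ contributes $1$ if $q_i$ or $q'_i$ is $\bot$. Otherwise it contributes $1-\frac1B+\frac{2^n}{B}\mathbf 1[q_i=q'_i]$. Since the entries of each sequence are distinct,
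$$\mathbb E_z[\ell_q(z)\ell_{q'}(z)]\le\Big(1+\frac{2^n}{B}\Big)^{|Q\cap Q'|}=\sum_{A\subseteq Q'}\Big(\frac{2^n}{B}\Big)^{|A|}\mathbf 1[A\subseteq Q].\tag{1}$$

Let $G$ be the event $Q=Q^*$, and let $\epsilon'=\Pr[\neg G]\le\epsilon$. If $\epsilon'=1$, item 1 follows from $\ell_q\le 2^{mn}$. Otherwise $\Pr[A\subseteq Q\mid G]\le(M/2^n)^{|A|}/(1-\epsilon')$ for all $A$. Average (1) over independent $q$ and $q'$, each conditioned on $G$. This shows that the density of $\mathsf{Pad}_B(q)$ given $G$ has second moment at most $(1+M/B)^m/(1-\epsilon')$. By convexity,
$$D(\mathsf{Pad}_B(q))\le(1-\epsilon')\Big(\frac{mM}{B}+\ln\frac1{1-\epsilon'}\Big)+\epsilon' mn\ln 2\le \frac{mM}{B}+\epsilon'(1+mn\ln2),$$
which gives item 1.

For item 2, replace $q$ by the all-$\bot$ sequence when $G$ fails. This changes the distribution by at most $\epsilon$ and makes the set $M$-spread. Now apply item 1 with $\epsilon=0$, followed by Pinsker's inequality. □

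Finally, we need the set lower bound protocol of Goldwasser and Sipser. After amplifying it and fixing the verifier's coins, it takes the following standard form.

**Theorem 3.3 ([GS86]).** *For every Boolean circuit $C(z,\omega)$ of size $s$ and every $K>0$, there is a nondeterministic circuit of size $\mathsf{poly}(s)$ that accepts every $z$ with $|\{\omega:C(z,\omega)=1\}|\ge 2K$ and rejects every $z$ with $|\{\omega:C(z,\omega)=1\}|\le K$.*

## 4 Sampling Queries Versus Sampling Servers

The *$\lambda$-thinning* of a set keeps each element independently with probability $\lambda$. The following proposition drives all of our lower bounds.

**Proposition 4.1.** *Let $Q_1,\dots,Q_k$ be jointly distributed subsets of $\mathbb F_2^n$. Suppose that:*

- *their union $Q$ always has at most $m$ elements; and*
- *for each $S\subseteq[k]$, the set $Q_S=\bigcup_{j\in S}Q_j$ is $(M,\epsilon_S)$-spread.*

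*Let $\epsilon=\mathbb E[\epsilon_S]$, where $S$ is a $\lambda$-thinning of $[k]$. Then for every $B\in\mathbb Z^+$, the $\lambda$-thinning of $Q$ is*
$$\Big(kmB,\ \sqrt{mM/(2B)}+\sqrt{mn\epsilon}\Big)\text{-spread.}$$

We first prove the corresponding statement about entropy.

**Lemma 4.2.** *Let $(Z_i)_{i\in U}$ be jointly distributed random variables on a finite set $\Sigma$, and let $U=U_1\cup\dots\cup U_k$ be a partition. Let $I$ be a $\lambda$-thinning of $U$, let $S$ be a $\lambda$-thinning of $[k]$, and write $U_S=\bigcup_{j\in S}U_j$. Then*
$$\mathbb E_I[D(Z_I)]\le\mathbb E_S[D(Z_{U_S})].$$

*Proof.* For $i\notin J$, let
$$g(i\mid J)=D(Z_{J\cup\{i\}})-D(Z_J)=\ln|\Sigma|-H(Z_i\mid Z_J).$$
Conditioning does not increase entropy, so $g(i\mid J)$ is nondecreasing in $J$.

Fix $j$ and a set $J$ disjoint from $U_j$. Identify $U_j$ with $[s]$, and let $I_j$ be its $\lambda$-thinning. Then
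$$D(Z_{J\cup I_j})-D(Z_J)=\sum_{i\in I_j}g\big(i\mid J\cup(I_j\cap[i-1])\big)\le\sum_{i\in I_j}g\big(i\mid J\cup[i-1]\big).$$
The right side has expectation $\lambda\,(D(Z_{J\cup U_j})-D(Z_J))$. So the expected divergence does not decrease if we replace $I_j$ by a set that is all of $U_j$ with probability $\lambda$ and empty otherwise. The choices in different parts are independent, so we can make this replacement for $j=1,\dots,k$ in turn. □

*Proof of Proposition 4.1.* Remove from each $Q_j$ the points that lie in an earlier set. This preserves $Q$ and the hypotheses, so we may assume that the sets are disjoint. List $Q_j$ as $q_{j,1},\dots,q_{j,m}$, filling unused places with $\bot$. Let $Z=\mathsf{Pad}_B(q)$. We regard each row $Z_{j,i}$ as one random variable on $\Sigma=(\mathbb F_2^n)^B$, and we put $U_j=\{j\}\times[m]$.

The rows in $U_S$ are a padding of $Q_S$. By Lemmas 4.2 and 3.2,
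$$\mathbb E_I[D(Z_I)]\le\mathbb E_S[D(Z_{U_S})]\le mM/B+2\epsilon mn.\tag{2}$$

Sample $I$ independently of $(q,Z)$. The non-$\bot$ entries $q_{j,i}$ with $(j,i)\in I$ form a $\lambda$-thinning $R$ of $Q$. Let $Z'$ be obtained from $Z$ by replacing the rows outside $I$ with fresh uniform rows. Then every point of $R$ is an entry of $Z'$.

By convexity, $D(Z')$ is at most the left side of (2). By Pinsker's inequality, $Z'$ is therefore within distance $\sqrt{mM/(2B)+mn\epsilon}$ of an array of $kmB$ independent uniform points. So its set of entries is spread with the claimed parameters, and hence so is the subset $R$. □

## 5 The Collapse Theorem

Given $\rho\in(0,1)$ and a $t$-out-of-$k$ covert algorithm with error $\eta$, define
$$\lambda=\frac{2\rho}{1+\rho},\qquad \beta=\Pr[\mathrm{Bin}(k,\lambda)>t],\qquad\eta'=\frac{3\eta}{1-\rho},$$
and
$$\xi=\begin{cases}k\eta'+\sqrt{mn\lambda^k}&\text{if }t=k-1,\\[2pt] \sqrt{mn(\beta+\eta')}&\text{otherwise.}\end{cases}\tag{3}$$

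**Theorem 5.1 (Collapse).** *Let $\mathcal L$ make at most $m$ queries and be $t$-out-of-$k$ covert with error $\eta$ and $M$ examples. For all $\rho,\delta\in(0,1)$ there is a one-oracle algorithm $\mathcal L'$ such that:*

- *for every $f$, the output of $\mathcal L'$ on $f$ is distributed exactly as the output of $\mathcal L$ on the $\rho$-noisy version of $f$;*
- *$\mathcal L'$ makes $N=O(km^4M/\delta^4)$ queries, runs $\mathcal L$ once, and uses additional time polynomial in $N$, $n$, and the bit length of $\rho$; and*
- *$\mathcal L'$ is $(\delta+\xi)$-uniform.*

*Proof.* Let $B=\lceil 2mM/\delta^2\rceil$, and let $B'$ be the least power of two that is at least $2km^2B/\delta^2$. The algorithm $\mathcal L'$ runs $\mathcal L$ and samples $\tilde f$ lazily. It handles the $i$-th query $x$, whichever oracle it is addressed to, as follows.

1. If $x$ is new, declare it clean with probability $\rho$. Set $q_i=x$ if $x$ is new and clean, and $q_i=\bot$ otherwise.
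2. Send the row $\mathsf{Pad}_{B'}(q_i)$ to the oracle.
3. If $x$ is not new, repeat the earlier answer. If it is new and clean, answer with $f(x)$, which was obtained in step 2. Otherwise answer with a random sign.

If $\mathcal L$ stops early, the remaining $q_i$ are set to $\bot$ and their rows are still sent. The first two claims are immediate, with $N=mB'$.

The padding randomness does not affect $\mathcal L$, so the query sequence of $\mathcal L'$ is distributed as $\mathsf{Pad}_{B'}(q)$. Fix $f$, and let $R$ be the set of clean points that $\mathcal L$ queries. We will show that
$$R\text{ is }(kmB,\ \delta/2+\xi)\text{-spread.}\tag{4}$$
The third claim then follows from item 2 of Lemma 3.2, because $\sqrt{m\cdot kmB/(2B')}\le\delta/2$. For the analysis, sample $\tilde f$ and the clean points in advance. Let $Q_j$ be the set of queries that $\mathcal L$ addresses to oracle $j$, and let $Q=\bigcup_jQ_j$.

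*Coalitions see spread sets.* Fix $S$ with $|S|\le t$. Let $p_S(\tilde f)$ be the probability that $\mathsf{Sim}$, given examples of $\tilde f$, outputs a query that is not among its example points. The example points form an $M$-spread set. Hence, conditioned on $\tilde f$, the set $Q_S$ is $(M,\epsilon_S(\tilde f))$-spread, where $\epsilon_S(\tilde f)=\eta+p_S(\tilde f)$.

To bound $p_S$, condition on the simulator's coins and labelled examples. Suppose that its output contains a pair $(x,b)$ where $x$ is not an example point, and take the first such pair. The value $\tilde f(x)$ still has its prior distribution, so $b\ne\tilde f(x)$ with probability at least $(1-\rho)/2$. A real view never contains a wrong answer, so the simulator outputs one with probability at most $\eta$. Therefore $\mathbb E[p_S(\tilde f)]\le2\eta/(1-\rho)$, and
$$\mathbb E_{\tilde f}[\epsilon_S(\tilde f)]\le\eta'.\tag{5}$$

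*The clean queries lie in a thinning.* Condition on $\tilde f$. The execution of $\mathcal L$ now depends only on its own coins, so it is independent of which points are clean. (This is the step that handles adaptivity.) The points are still clean independently of one another. A point with $\tilde f(x)\ne f(x)$ is never clean, and any other point is clean with probability $\rho/\frac{1+\rho}{2}=\lambda$. Thus $R$ can be coupled to be a subset of a $\lambda$-thinning of $Q$.

*General $t$.* Apply Proposition 4.1 conditioned on $\tilde f$, taking $\epsilon_S=1$ when $|S|>t$. Our choice of $B$ gives $\sqrt{mM/(2B)}\le\delta/2$. Now average over $\tilde f$, using (5) and the concavity of the square root. This gives (4) with $\xi=\sqrt{mn(\beta+\eta')}$.

*The case $t=k-1$.* Conditioned on $\tilde f$, couple each of the $k$ sets $Q_{[k]\setminus\{j\}}$ with an $M$-spread set. If any of these couplings fails, replace all of $Q_1,\dots,Q_k$ by empty sets. By (5), this happens with overall probability at most $k\eta'$. After the replacement, $Q_S$ is $M$-spread for every proper subset $S$ of $[k]$. Proposition 4.1 then applies with $\epsilon=\lambda^k$, which gives (4) with $\xi=k\eta'+\sqrt{mn\lambda^k}$. □

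**Corollary 5.2.** *Let $k(n)=\omega(\log n)$ be polynomially bounded and efficiently computable. The following are equivalent.*

1. *For every constant $\tau$ and inverse polynomial $\eta$, there is a Goldreich-Levin learner with threshold $\tau$ and polynomial cost that is $(k-1)$-out-of-$k$ covert with error $\eta$.*
2. *The same holds with "1-out-of-1" in place of "$(k-1)$-out-of-$k$".*

*Proof.* For $2\Rightarrow1$, send all queries to the first oracle.

For $1\Rightarrow2$, take a learner with threshold $\tau/4$ and error $\eta/(48k)$. Apply Theorem 5.1 with $\rho=1/2$ and $\delta=\eta/8$. Since $mn(2/3)^k$ is negligible, the result is $(\eta/2)$-uniform for large $n$. By Hoeffding's inequality, with probability $1-o(1)$ every $\gamma$ with $|\hat f(\gamma)|\ge\tau$ has a coefficient of magnitude at least $\tau/4$ in $\tilde f$. Running the algorithm twice and merging the lists restores the success probability to $0.99$. □

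## 6 Lower Bounds for Covert Goldreich-Levin

We begin with the decision problem, where no assumption is needed. A *$\tau$-tester* accepts with probability at least $0.99$ if $\max_\gamma|\hat f(\gamma)|\le\tau/2$, and rejects with probability at least $0.99$ if $\max_\gamma|\hat f(\gamma)|\ge\tau$.

For constant $\tau$, it suffices to estimate $\sum_\gamma\hat f(\gamma)^K$ to within $\tau^K/4$, for a suitable even $K=k+O(1)$. So [HJ23, Proposition 4.1] gives a perfectly $(k-1)$-out-of-$k$ covert tester with $m,M\le2^{O(k)}$, independently of $n$. This is optimal.

**Theorem 6.1.** *Fix $\tau\in(0,1)$. For $n\ge2^k$, every $\tau$-tester that is $(k-1)$-out-of-$k$ covert with error $o(1/k)$ has $m+M\ge2^{\Omega(k)}$.*

*Proof.* Fix $\rho$ with $\max\{\tau,1/2\}<\rho<1$, and let $n'=\lfloor\lambda^{-k/3}\rfloor$, so that $n'\le n$. We may assume $m\le n'$, since otherwise we are done.

Restrict the tester to functions of the first $n'$ coordinates. This gives a tester on $\mathbb F_2^{n'}$ with the same $m$, $M$, and error. Its simulator extends the examples with random coordinates, runs the old simulator, and truncates the resulting queries.

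In dimension $n'$ we have $\xi=o(1)$. So Theorem 5.1 with $\delta=0.01$ gives a $0.02$-uniform algorithm $\mathcal L'$ with $N=O(km^4M)$ queries. With probability $1-o(1)$, a $\rho$-noisy character has a coefficient of at least $\tau$, and a random function has none of magnitude above $\tau/2$. The noisy version of a random function is again a random function. Hence, for large $k$, $\mathcal L'$ distinguishes a random character from a random function with advantage at least $0.97$.

On linearly independent points, the values of a random character are independent and uniform. So every combination of coins and answers that leads to linearly independent queries has the same probability in both experiments. The advantage is thus at most the probability of a linear dependency, which is at most $0.02+2^{N-n'}$. It follows that $N\ge n'$, and so $km^4M=\Omega(\lambda^{-k/3})$. □

We now turn to learning.

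**Definition 6.2.** *A* refuter *for a distribution $\mathcal D$ on functions is a nondeterministic circuit, taking some number $N$ of labelled points, that accepts:*

- *with probability at least $2/3$ when the points and labels are independent and uniform; and*
- *with probability at most $1/3$ when they are random examples of a function $f\leftarrow\mathcal D$.*

*Let $\mathsf{LPN}_{n,\sigma}$ be the $\sigma$-noisy version of a random character, and let $s_\sigma(n)$ be the least size of a refuter for it.*

Examples of $\mathsf{LPN}_{n,\sigma}$ are ordinary LPN samples with noise rate $(1-\sigma)/2$, unless a point repeats. Our assumption is that $s_\sigma(n)=n^{\omega(1)}$ for every constant $\sigma\in(0,1)$. Its quantitative form is $s_\sigma(n)=2^{\Omega(\sqrt n)}$.

An algorithm with uniform queries cannot simply be run on random examples, because its coins may hold a trapdoor for those queries. However, a prover can certify how many coin sequences are consistent with given examples.

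**Lemma 6.3.** *Let $\mathcal A$ be a $0.05$-uniform algorithm with running time $T$ and $N\le2^{n/2}/10$ queries. Suppose that it accepts a uniformly random function with probability at least $0.95$, and accepts $f\leftarrow\mathcal D$ with probability at most $0.05$. Then $\mathcal D$ has a refuter of size $\mathsf{poly}(T)$.*

*Proof.* For $x\in(\mathbb F_2^n)^N$ and $y\in\{-1,1\}^N$, let
$$w(x,y)=2^{nN}\cdot\Pr_\omega\big[\mathcal A\text{ with coins }\omega\text{ and successive answers }y\text{ asks }x\text{ and accepts}\big].$$
The event can be checked by a circuit of size $\mathsf{poly}(T)$. By Theorem 3.3, some nondeterministic circuit of size $\mathsf{poly}(T)$ accepts whenever $w\ge1/2$ and rejects whenever $w\le1/4$. We claim that it is a refuter.

For a fixed $f$, let $p_f(x)$ be the probability that $\mathcal A^f$ asks $x$, and let $a_f(x)\le p_f(x)$ be the probability that it asks $x$ and accepts. Then $w(x,f(x))=2^{nN}a_f(x)$. So for uniform $x$,
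$$\mathbb E_x[w(x,f(x))]=\Pr[\mathcal A^f\text{ accepts}].$$
For $f\leftarrow\mathcal D$, Markov's inequality gives $\Pr[w>1/4]\le0.2$.

In the other direction, write $u_+=\max\{u,0\}$. Then
$$\mathbb E_x\big[(1-w(x,f(x)))_+\big]\le\sum_x\big(2^{-nN}-p_f(x)\big)_++\sum_x\big(p_f(x)-a_f(x)\big)\le0.05+\Pr[\mathcal A^f\text{ rejects}].$$
For uniformly random $f$ this averages to at most $0.1$, so $\Pr[w<1/2]\le0.2$. Finally, examples of a random function are within distance $N^2/2^n\le0.01$ of independent uniform labelled points. □

The next theorem applies to any concept class, and to improper learners.

**Theorem 6.4 (Covert Learning Implies Refutation).** *Let $n$ be sufficiently large, let $\mathcal D$ be a distribution on functions, and let $\rho,\tau\in(0,1)$. Let $\mathcal L$ be $t$-out-of-$k$ covert. Suppose that:*

- *the cost of $\mathcal L$, the bit length of $\rho$, and $1/\tau$ are all at most $T$, where $T\le2^{n/20}$;*
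- *$\mathcal L$ outputs a list of $\{-1,1\}$-valued circuits, and when it is run on the $\rho$-noisy version $\tilde f$ of $f\leftarrow\mathcal D$, with probability at least $0.98$ some listed $h$ has $|\mathbb E_x[h(x)\tilde f(x)]|\ge\tau$; and*
- *the quantity $\xi$ in (3) is at most $0.02$.*

*Then $\mathcal D$ has a refuter of size $T^{O(1)}$.*

*Proof.* Let $\mathcal A$ first run the algorithm $\mathcal L'$ of Theorem 5.1 with $\delta=0.01$. It then queries $32nT^2$ fresh uniform points and extends its lazily sampled $\tilde f$ to them. It accepts if every listed circuit has empirical correlation with $\tilde f$ of magnitude less than $\tau/2$. This algorithm is $0.03$-uniform and makes $O(T^6)=o(2^{n/2})$ queries.

By Hoeffding's inequality, all the empirical correlations are accurate to within $\tau/4$, except with probability $2Te^{-n}$. So $\mathcal A$ accepts $f\leftarrow\mathcal D$ with probability at most $0.02+o(1)$.

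If $f$ is uniformly random, then so is $\tilde f$. The probability that any circuit described by at most $T$ bits has correlation of magnitude at least $\tau/4$ with $\tilde f$ is at most $2^{T+2}\exp(-\tau^22^n/32)=o(1)$. So in this case $\mathcal A$ accepts with probability $1-o(1)$. Lemma 6.3 completes the proof. □

**Corollary 6.5.** *Assume that $s_\sigma(n)=n^{\omega(1)}$ for every constant $\sigma\in(0,1)$. Let $\mathcal L$ be a statistically $t$-out-of-$k$ covert Goldreich-Levin learner with threshold $\tau$ and polynomial cost.*

1. *If $\tau\in(0,1)$ is constant and $t=k-1$, then $m=\Omega(\tau^{-k/2}/n)$.*
2. *If $\tau\in(0,1)$ is constant and $t\ge\alpha k$ for a constant $\alpha>2\tau/(1+\tau)$, then $k=O(\log n)$.*
3. *If $\tau=1/n$ and $t=k-1$, then $k=O(1)$.*

*Assume further that $s_\sigma(n)=2^{\Omega(\sqrt n)}$ for every constant $\sigma\in(0,1)$. Then for constant $\tau\in(0,1)$ and polynomially bounded $k\ge2$, the optimal cost of statistically $(k-1)$-out-of-$k$ covert Goldreich-Levin learning is $2^{\Theta(\min\{k,\sqrt n\})}$, up to a factor polynomial in $n$.*

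*Proof.* Suppose that $\rho\sigma\ge\tau+2^{-n/4}$. If $f\leftarrow\mathsf{LPN}_{n,\sigma}$, then $\tilde f$ is a $\rho\sigma$-noisy character. By Hoeffding's inequality it has a coefficient of at least $\tau$ with probability $1-o(1)$. So a Goldreich-Levin learner of cost $T$ meets the second hypothesis of Theorem 6.4. For the choices of $\rho$ and $\sigma$ below and for large $n$, it follows that
$$\xi>0.02\qquad\text{or}\qquad T\ge\min\{s_\sigma(n)^{\Omega(1)},\,2^{n/20}\}.\tag{6}$$
If $T$ is polynomial, the first alternative must hold. Since $\eta$ is negligible, this means that $mn\beta=\Omega(1)$.

For item 1, note that $2\tau/(1+\tau)<\sqrt\tau$. Choose a constant $\rho>\tau$ with $\lambda\le\sqrt\tau$, and a constant $\sigma\in(\tau/\rho,1)$. Then $\beta\le\tau^{k/2}$.

For item 2, choose $\rho$ and $\sigma$ in the same way, but with $\lambda<\alpha$. Hoeffding's inequality gives $\beta\le\exp(-2(\alpha-\lambda)^2k)$.

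For item 3, choose $\sigma=1/2$ and $\rho\in[3/n,4/n]$ with $O(\log n)$ bits. Then $\beta\le(8/n)^k$.

For the last statement, use the parameters of item 1. Since $k\eta'=o(1)$, (6) gives either $T^2\ge mn=\Omega(\tau^{-k/2})$ or $T\ge2^{\Omega(\sqrt n)}$. The matching upper bounds are [HJ23, Theorem 5.1] and Corollary A.2. □

An improper agnostic learner for parities with excess error $\tau/4$ finds a circuit with correlation at least $\tau/2$ whenever a character has correlation at least $\tau$. Theorem 6.4 therefore gives the same lower bounds for such learners.

Nondeterminism was needed only to recover the learner's coins from its queries. When linear algebra can do this, ordinary LPN is enough.

**Proposition 6.6.** *Let $t\ge2$. Suppose that the $m$ queries of $\mathcal L$ go to fixed oracles and are an explicitly given $\mathbb F_2$-affine function of its coins. Suppose also that the queries to any $t$ oracles are jointly uniform. Then, given $m$ random examples of $f$, one can sample the output of $\mathcal L$ on the $\rho$-noisy version of $f$, with polynomial overhead, to within statistical distance*
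$$mn\Pr[\mathrm{Bin}(k,\rho)>t]+m^22^{-n}.$$

*Proof.* Let $X_1,\dots,X_m$ be the queries, and let $I$ be a $\rho$-thinning of $[m]$. Consider answering the queries in $I$ according to $f$ and the others at random. This is the same as answering according to $\tilde f$ unless two queries coincide, which has probability at most $m^22^{-n}$.

The tuple $X_I$ is uniform on an affine subspace of codimension $D(X_I)/\ln2$. By Lemma 4.2, this codimension has expectation at most $mn\Pr[\mathrm{Bin}(k,\rho)>t]$, which also bounds the probability that it is nonzero. When it is zero, take $X_I$ and its labels from the examples. Then sample uniform coins consistent with $X_I$ by Gaussian elimination, and run $\mathcal L$. □

If this distance is a small constant and $\mathcal L$ is a Goldreich-Levin learner with constant threshold below $\rho\sigma$, then the sampler turns samples of $\mathsf{LPN}_{n,\sigma}$ into a short list containing the secret.

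## A From Many Servers to One

Theorem 5.1 uses noise to remove the correlations between servers. When there are very many servers, the correlations are weak enough to be hidden by padding alone.

**Proposition A.1.** *Let $\mathcal L$ be perfectly $(k-1)$-out-of-$k$ covert with cost $T$. For every $\eta\in(0,1)$ there is an $\eta$-uniform algorithm that has the same output distribution as $\mathcal L$ on every $f$, and runs in time $2^{n/k}\cdot\mathsf{poly}(T,1/\eta)$.*

*Proof.* A perfect simulator only outputs queries that are among its example points. Indeed, suppose that with positive probability it outputs $(x,b)$, where $x$ is not an example point. Then it also does so for the function obtained from $f$ by setting $f(x)=-b$, and no real view of that function contains $(x,b)$. Hence, for every $f$ and $j$, the set $Q_{[k]\setminus\{j\}}$ of queries to the other oracles is $M$-spread.

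Let $Q$ be the set of all queries, and let $|A|=a\ge1$. If $A\subseteq Q$, assign each point of $A$ to an oracle that receives it. Some oracle $j$ is assigned at most $a/k$ points, and the remaining points lie in $Q_{[k]\setminus\{j\}}$. A union bound over $j$ and the set of remaining points gives
$$\Pr[A\subseteq Q]\le k\,2^a\,M^a\,2^{-n(a-a/k)}\le\big(2kM2^{n/k}/2^n\big)^a.$$
So $Q$ is $M'$-spread for $M'=2kM2^{n/k}$.

Now run $\mathcal L$ as in Theorem 5.1, but with every point clean. Use rows whose length is the least power of two that is at least $mM'/\eta^2$. By Lemma 3.2, the resulting algorithm is $\eta$-uniform. □

**Corollary A.2.** *For every constant $\tau$, there is a $2^{-\sqrt n}$-uniform Goldreich-Levin learner with threshold $\tau$ and running time $2^{O(\sqrt n)}$.*

*Proof.* By [HJ23, Theorem 5.1], whose construction is uniform in $k$, there is a perfectly $(k-1)$-out-of-$k$ covert Goldreich-Levin learner with cost $\mathsf{poly}(n,k,\tau^{-k})$. Apply Proposition A.1 with $k=\lceil\sqrt n\rceil+1$ and $\eta=2^{-\sqrt n}$. □

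## References

[ALWZ21] Ryan Alweiss, Shachar Lovett, Kewen Wu, and Jiapeng Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[BCLV25] Andrej Bogdanov, Rohit Chatterjee, Yunqi Li, and Prashant Nalini Vasudevan. Decoding balanced linear codes with preprocessing. arXiv:2510.14347, 2025.

[BT06] Andrej Bogdanov and Luca Trevisan. On worst-case to average-case reductions for NP problems. *SIAM J. Comput.*, 36(4), 2006.

[CG24] Miranda Christ and Sam Gunn. Pseudorandom error-correcting codes. In *CRYPTO*, 2024.

[CGFS86] Fan Chung, Ronald Graham, Peter Frankl, and James Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43(1), 1986.

[CK21] Ran Canetti and Ari Karchmer. Covert learning: How to learn with an untrusted intermediary. In *TCC*, 2021.

[CL24] Yilei Chen and Jiatu Li. Hardness of range avoidance and remote point for restricted circuits via cryptography. In *STOC*, 2024.

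[DDF14] Alexandre Duc, Stefan Dziembowski, and Sebastian Faust. Unifying leakage models: From probing attacks to noisy leakage. In *EUROCRYPT*, 2014.

[FMV11] Uriel Feige, Vahab Mirrokni, and Jan Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4), 2011.

[GL89] Oded Goldreich and Leonid A. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[GS86] Shafi Goldwasser and Michael Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.

[HJ23] Justin Holmgren and Ruta Jawale. Locally covert learning. In *ITC*, 2023.

[IKOS19] Yuval Ishai, Eyal Kushilevitz, Rafail Ostrovsky, and Amit Sahai. Cryptographic sensing. In *CRYPTO*, 2019.

[Kop26] Swastik Kopparty. Recovering polynomials over finite fields from noisy character values. arXiv:2601.07137, 2026.

[KSS19] Swastik Kopparty, Ronen Shaltiel, and Jad Silbak. Quasilinear time list-decodable codes for space bounded channels. In *FOCS*, 2019.

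[MNSZ22] Elchanan Mossel, Jonathan Niles-Weed, Nike Sun, and Ilias Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[Rud97] Steven Rudich. Super-bits, demi-bits, and NP/qpoly-natural proofs. In *RANDOM*, 1997.

[RWZ25] Hanlin Ren, Yichuan Wang, and Yan Zhong. Hardness of range avoidance and proof complexity generators from demi-bits. arXiv:2511.14061, 2025.

[Tal10] Michel Talagrand. Are many small sets explicitly small? In *STOC*, 2010.

[YZ16] Yu Yu and Jiang Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. In *CRYPTO*, 2016.
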